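# Planning with Few Durations per Action in Stochastic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for concurrent actions with uncertain durations often replace each duration distribution by a few representative values, or *archetypes*. We ask how the resulting loss in expected make-span depends on the number of archetypes, $m$, and on the maximum concurrency of the domain, $c$. We assume TGP-style actions whose durations are independent, integer-valued and have monotonic continuation. We show that the exponent of $c$ is exactly $1/(m+1)$. Geometric rounding, with a suitable executor, loses a factor $O((c\log^2 c)^{1/(m+1)})$, and only $O(c^{1/(m+1)})$ if no duration can exceed a constant multiple of its mean. Conversely, planning optimally with *any* $m$ values chosen from the range of each distribution, without regard to the rest of the domain, can lose $\Omega(c^{1/(m+1)})$, even for uniform durations. We also analyze planning with expected durations. Solving the expected-duration problem and preserving the order of its solution loses $\Theta(\sqrt c\log c)$ in the worst case. Replanning after each surprise can lose a factor exponential in $c$. The best guarantee obtainable from the means alone is $\Theta(\sqrt c)$.

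## 1. Introduction

Probabilistic temporal planners can now represent concurrency, uncertain effects and uncertain durations in one model (Mausam & Weld, 2008). Uncertain durations are particularly expensive, because every time at which an action might terminate is another branch of the search. Mausam and Weld therefore proposed two planners that keep very few of these times. The expected-duration planner, $\Delta\mathrm{DUR}_{\mathrm{exp}}$, keeps one per action. The archetypal-duration planner, $\Delta\mathrm{DUR}_{\mathrm{arch}}$, keeps one per mode of the distribution. The first was nearly optimal on their unimodal benchmarks, and the worst example they found for it approaches $3/2$ times the optimal make-span.

As an example of what such planners overlook, consider a rover that can obtain a position fix from any of several instruments. If it starts them all, it may proceed as soon as the first one succeeds. The value of doing so comes from unusually short executions, and it vanishes when each duration is replaced by its mean. Keeping a "fast" and a "typical" duration recovers some of this value, and a third duration recovers more. This suggests a question that, to our knowledge, has not been studied: *how much does each additional duration buy?*

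We answer it for TGP-style actions with independent durations and monotonic continuation. Let $c$ be the maximum number of actions that can execute together. With $m$ well-chosen durations per action, the worst-case ratio to the optimal make-span is $c^{1/(m+1)}$, up to a factor $O((\log c)^{2/(m+1)})$. For uniform durations the same expression is correct up to absolute constants. No rule that chooses $m$ values from the range of each distribution separately does better. The upper bound does not depend on the number of actions, the length of the plan or the magnitude of the durations. It extends to mixtures, with $m$ durations per mode.

Section 2 fixes the model. Section 3 shows how to execute a policy that was built for the wrong durations. Section 4 proves the upper and lower bounds for $m$ archetypes, and Section 5 treats expected durations. We discuss related work in Section 6, and close with open problems and conclusions in Sections 7 and 8. The longest proof is in the Appendix.

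## 2. Background

We use the model of Mausam and Weld (2008, Sections 4–6). A domain has finitely many finite-valued state variables and finitely many actions. Each action has a conjunctive precondition, a probabilistic effect and a random duration.

**Assumption 1** *Actions are TGP-style (Smith & Weld, 1999). Effects are observed and become usable at termination, and actions cannot be interrupted. The actions executing at any time are distinct and pairwise non-mutex.*

Two actions are *mutex* if their preconditions are inconsistent or their effects may conflict. They are also mutex if one may falsify the other's precondition, or modify a feature on which the other's effect is conditioned. Non-mutex actions thus commute.

**Assumption 2** *Durations are positive integers with finite means. The duration of each execution is independent of all other durations and of all effects.*

A policy may start actions at any integer time, and it may use its history and random bits. Its *make-span* is the first time at which the goal holds and nothing is executing. We write $J^*$ for the infimum of the expected make-span, and assume it is finite. The *loss* of a planner is its expected make-span divided by $J^*$. Throughout, $c$ bounds the number of actions that can execute together.

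**Definition 1** *A duration $D$ has* monotonic continuation *if $E[D-t\mid D>t]$ is nonincreasing in the integer $t\ge0$.*

Constant, uniform and geometric durations are examples. We allow each action's duration to be given as a finite mixture of such distributions, which we call its *modes*. A duration with monotonic continuation is its own single mode.

**Definition 2** *An* $m$-archetype rule *replaces each mode $D$ by a distribution $\hat D$ on at most $m$ integers within the range of $D$, keeping the mixture weights. The rule may depend on $m$ and $c$, but not on preconditions, effects or the goal. The resulting planning problem is the* surrogate.

The *mean rule* $\hat D=\lceil ED\rceil$ is a 1-archetype rule. It gives the problem that $\Delta\mathrm{DUR}_{\mathrm{exp}}$ solves first and, applied to each mode, the problem that $\Delta\mathrm{DUR}_{\mathrm{arch}}$ solves.

A planner *trusts* a rule if the first actions it starts are those of some optimal policy for the surrogate. This is a weak requirement, since the planner may later replan with the true distributions. Our lower bounds use a *choice* between two domains, called *routes*. Initially only two mutex unit-duration actions are applicable, and each commits the agent permanently to one route. Completing that route achieves the goal.

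We write $Q_X(v)=\min\{x:P(X\le x)\ge v\}$ for the quantile function of $X$, and $x^+=\max(x,0)$. The following facts are standard in reliability theory (Barlow & Proschan, 1975).

**Lemma 1** *If $D$ has monotonic continuation and mean $\mu$, then for all real $t\ge0$,*
$$P(D\le t)\le t/\mu,\qquad E(D-t)^+\le\mu e^{-t/\mu}.$$
*Moreover, $Ef(D)\le Ef(X)$ for convex $f$, if $X$ has mean $\mu$ and is exponential or geometric on $\{1,2,\dots\}$.*

**Proof:** Let $\Phi(t)=E(D-t)^+$. For integer $t$, monotonic continuation gives $\Phi(t)\le\mu P(D>t)$. Since $\Phi(t)\ge\mu-t$, the first inequality holds for integers, and hence for all $t$. For integer $t$ and $0\le s\le1$,
$$\Phi(t+s)=\Phi(t)-sP(D>t)\le(1-s/\mu)\Phi(t),$$
with equality in the geometric case. So $\Phi$ is at most the corresponding function for the geometric distribution. That function is at most $\mu e^{-t/\mu}$, the function for the exponential. For equal means, these comparisons are equivalent to the convex order. $\square$

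## 3. Executing a Policy under Other Durations

Suppose that a policy $\pi$ was built for *virtual* durations $V$, while the actions have *real* durations $R$. Let $J_V(\pi)$ be its expected make-span under $V$. We run $\pi$ against a virtual clock and show it durations with exactly the distribution that it expects. The difficulty is that the virtual clock cannot advance until we know which actions have virtually terminated.

### 3.1 The Shadow Executor

Fix $p\in[0,1]$. For each execution we toss a coin with heads probability $p$, and draw $\xi$ uniformly from $(0,1)$. For each possible real duration $x$, let $u(x)=P(R<x)+\xi P(R=x)$ and
$$\varphi(x)=\begin{cases}Q_V(p\xi)&\text{on heads,}\\ Q_V\big(p+(1-p)u(x)\big)&\text{on tails.}\end{cases}$$
The virtual duration of the execution is $\varphi(R)$. Since $u(R)$ is uniform on $(0,1)$, it is distributed as $V$. The map $\varphi$ is nondecreasing. Hence $\varphi(R)\le t$ holds exactly when $R\le\theta(t)$, where $\theta(t)$ is the supremum of the possible real durations $x$ with $\varphi(x)\le t$, or $0$ if there are none.

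**Algorithm 1** Shadow$(\pi,p)$

1. **for** virtual time $t=0,1,2,\dots$ **do**
2. &emsp;**for all** virtually running executions $i$, started at virtual time $s_i$, **do**
3. &emsp;&emsp;wait until $i$ has terminated or its real age is at least $\theta_i(t-s_i)$
4. &emsp;&emsp;**if** $i$ has terminated and $\varphi_i(R_i)=t-s_i$ **then** report its termination and outcome to $\pi$
5. &emsp;**if** $\pi$ has achieved the goal **then** stop
6. &emsp;start the actions that $\pi$ starts at $t$, drawing a map $\varphi_i$ for each

Real time passes only in line 3. If $p=1$, or if all virtual durations are constants, the executor simply preserves the order of $\pi$'s actions. It then needs no knowledge of the real distributions.

### 3.2 Properties

Given $\lambda\ge0$, define the *lag* of an execution as
$$\ell=\max\{(x-\lambda\varphi(x))^+ : x\text{ a possible real duration},\ x\le R\}.$$

**Theorem 2** *If $J_V(\pi)<\infty$, then Algorithm 1 is a legal policy and achieves the goal almost surely. If $E\ell\le\eta\,EV$ for every action, its expected stopping time is at most $(\lambda+c\eta)J_V(\pi)$.*

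**Proof:** Line 3 ensures that each execution is reported exactly at virtual age $\varphi_i(R_i)$, and only after it has really terminated. So two executions that do not overlap in virtual time occur in the same order in real time. Two that do overlap are distinct non-mutex actions, and they commute.

Consider an action started in line 6. Every really running execution is virtually running. The real world state is the virtual state modified by the effects of some virtually running executions. None of these is mutex with the new action. It is therefore applicable, and its outcome has the same distribution as in the virtual state. Thus the virtual run is distributed as a run of $\pi$ under $V$. When it ends, nothing is executing and the two states agree.

Let $\rho(t)$ be the real time at which iteration $t$ ends. We claim that
$$\rho(t)\le\lambda t+\sum_{i:\,s_i<t}\ell_i. \tag{1}$$
We have $\rho(0)=0$. For $t>0$, either $\rho(t)=\rho(t-1)$, or $\rho(t)=\rho(s_i)+x$ for some $i$ with $s_i<t$, where $x=\min(R_i,\theta_i(t-s_i))>0$. In the second case $x$ is a possible real duration with $x\le R_i$ and $\varphi_i(x)\le t-s_i$. So $x\le\lambda(t-s_i)+\ell_i$. The term $\ell_i$ does not occur in the bound for $\rho(s_i)$, and (1) follows by induction.

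Whether an action is started for the $k$th time is independent of the duration, coin and $\xi$ of that execution. Hence $E\sum_i\ell_i\le\eta\,E\sum_i\varphi_i(R_i)$. At most $c$ executions overlap, so $\sum_i\varphi_i(R_i)$ is at most $c$ times the virtual make-span. Taking expectations in (1) at the end of the virtual run completes the proof. $\square$

**Lemma 3** *Let $B=\{y\ge0:(1-p)P(R>y)>P(\lambda V>y)\}$. Then*
$$E\ell\le p\,ER+\int_BP(R>y)\,dy.$$

**Proof:** On heads, $\ell\le R$. On tails, take a possible duration $x\le R$ and any $y\in[\lambda\varphi(x),x)$. Then
$$P(\lambda V>y)\le P(V>\varphi(x))\le(1-p)(1-u(x))<(1-p)P(R\ge x)\le(1-p)P(R>y),$$
so $y\in B$. Hence $\ell$ is at most the measure of $B\cap[0,R)$, whose expectation is the integral. $\square$

The coin handles the shortest virtual durations. Deciding them in advance costs a full real wait on a fraction $p$ of the executions, and it spares the other executions from being tested for them.

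## 4. Planning with $m$ Archetypes

We first bound the loss of a general rule, then choose a good one, and finally show that no rule is substantially better. Let $\Lambda=2\ln(4c)$.

### 4.1 Geometric Archetypes

**Lemma 4** *Let $\sigma,r,K>0$ and $0<\delta\le1$. Suppose that every mode $D$, of mean $\mu$, can be coupled with its replacement so that*
$$\min(D,\Lambda\mu)\le\sigma\hat D,\qquad \hat D\le r\max(D,\delta\mu),\qquad E\hat D\le K\mu. \tag{2}$$
*Then for any optimal surrogate policy $\hat\pi$, Shadow$(\hat\pi,1/(4c))$ has loss at most $\frac{23}{15}\sigma(r+c\delta K)$.*

**Proof:** We apply Theorem 2 once in each direction.

First let the surrogate durations be real and the true durations virtual, with $\lambda=r$ and $p=\delta$. Consider one mode. If $y\ge r\delta\mu$, then $\hat D>y$ implies $rD>y$. If $y<r\delta\mu$, Lemma 1 gives $P(rD>y)\ge1-\delta$. In both cases $(1-\delta)P(\hat D>y)\le P(rD>y)$. This inequality is preserved by mixtures, so $B$ is empty and we may take $\eta=\delta K$. Starting from policies arbitrarily close to optimal, we find that the surrogate optimum $\hat J$ satisfies
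$$\hat J\le(r+c\delta K)J^*.$$

Now let the true durations be real and the surrogate durations virtual, with $\lambda=\sigma$ and $p=1/(4c)$. Note that $e^{-\Lambda}=p^2$. Let an action have modes $D_i$ with weights $\omega_i$ and means $\mu_i$. For $y\in B$, the first condition in (2) gives
$$pP(R>y)<P(R>y)-P(\sigma V>y)\le\sum_i\omega_i\,P(D_i>y)\,\mathbf 1[y\ge\Lambda\mu_i].$$
By Lemma 1, the right side integrates to at most $p^2ER$. Lemma 3 thus gives $E\ell\le2p\,ER$. The same condition gives $\sigma EV\ge(1-p^2)ER$. So we may take $\eta=2p\sigma/(1-p^2)\le8\sigma/(15c)$, and the expected make-span is at most $\frac{23}{15}\sigma\hat J$. $\square$

**Theorem 5** *Let $K=1+2\ln(4c)$, or let $K\ge1$ be any number such that no mode can exceed $K$ times its mean. For every $m\ge1$ there is an $m$-archetype rule such that any optimal surrogate policy, executed by Algorithm 1, has loss at most*
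$$3.1\,(cK^2)^{1/(m+1)}.$$

**Proof:** Put $r=(cK^2)^{1/(m+1)}$ and $\delta=Kr^{-m}$. Since $r^m\ge K$, we have $\delta\le1$. For a mode $D$ of mean $\mu$, let
$$d=\min(\sup D,\lceil\Lambda\mu\rceil),\qquad d_j=d\,r^{j-m}\quad(1\le j\le m).$$
With either choice of $K$ we have $d\le K\mu$. Set $\hat D=\lfloor d_j\rfloor$, where $j$ is the least index with $d_j\ge\min(D,d)$.

Then $\min(D,d)\le\hat D\le d$. If $j\ge2$, then $\hat D\le rd_{j-1}\le rD$. If $j=1$, then $\hat D\le d_1\le r\delta\mu$. So (2) holds with $\sigma=1$. Since $c\delta K=r$, Lemma 4 bounds the loss by $\frac{46}{15}r$. $\square$

The exponent has a simple explanation. The $m$ archetypes cover $m$ factors of $r$. Durations below this range have probability about $r^{-m}$, and waiting for all such executions costs about $cr^{-m}$. The two costs balance when $r^{m+1}=c$.

### 4.2 A Matching Lower Bound

For a lower bound we need domains in which rare short executions matter, even when their probability is far below $1/\sqrt c$. We use a chain of $T$ unit-duration *steps*, divided into nested windows at many time scales. Each window has a *probe* action, and a quota of the probes must finish before their windows close. If enough probes are quick, the chain proceeds at full speed. Otherwise it must pause for them, and the nesting makes the pauses at different scales add up. We call this domain a *belt*.

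**Lemma 6** *Let $w$ be an integer power of two with $8/c\le w\le4$. Let $0<u\le1/3$ and $h,\beta>0$, and let $\mathcal L$ be an infinite set of positive integers that are powers of two. Suppose that for each $L\in\mathcal L$ we have durations $F_L$ and $S_L$ on $\{1,\dots,L\}$ with*
$$Q_{F_L}(3u)<wL,\qquad Q_{S_L}(u)\ge hL,\qquad Q_{S_L}(v)\ge\beta vL\quad(u\le v\le1/2).$$
*Then for all sufficiently large multiples $T$ of some fixed integer, there is a domain with deterministic effects and concurrency at most $c$, consisting of unit-duration steps and of probes with scales in $\mathcal L$, such that:*

1. *if probes of scale $L$ have duration $F_L$, the optimal expected make-span is at most $2T$;*
2. *if they have duration $S_L$, it is at least $2^{-9}\min(h/w,\;c\beta u)\,T$.*

The proof is in the Appendix. The lemma lets us build one route that the surrogate makes too attractive, and another that it makes too unattractive.

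**Theorem 7** *For all $c,m\ge1$ and every $m$-archetype rule, there is a domain with concurrency at most $c$, deterministic effects and uniform durations, on which every planner that trusts the rule has loss at least $2^{-30}c^{1/(m+1)}$.*

**Proof:** If $c<4\cdot2^{m+1}$, the bound is below 1. Otherwise let $r\ge2$ be the largest power of two with $4r^{m+1}\le c$, so that $r>c^{1/(m+1)}/4$. Put $v_j=r^{-j}/2$ for $0\le j\le m$. Note that $cv_m\ge2r$.

Let $U_L$ be uniform on $\{1,\dots,L\}$, so that $Q_{U_L}(v)=\lceil vL\rceil$. Let $\hat U_L$ be its replacement, and let $q_L(v)=Q_{\hat U_L}(v)/L$. Unit durations are unchanged by the rule. For each power of two $L\ge1/v_m$ we choose three parameters.

- An index $j\in\{1,\dots,m\}$ with $q_L(v_j)=q_L(v_{j-1})$. It exists because $q_L$ is monotone and takes at most $m$ values.
- The largest power of two $\beta\ge1/r$ such that $q_L(v)\ge\beta v$ throughout $[v_m,1/2]$. If there is none, let $\beta=1/r$. Since $q_L\le1$, we have $\beta\le2$.
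- A power of two $\bar v\in[v_m,1/2]$ with $q_L(\bar v)<4\beta\bar v$. To find it, take a point at which $q_L(v)<2\beta v$ and round it down to a power of two.

There are finitely many triples $(j,\beta,\bar v)$, so one of them occurs for an infinite set $\mathcal L$ of scales. We build two routes whose probes have true durations $U_L$.

*The bad route.* Apply Lemma 6 with $F_L=\hat U_L$, $S_L=U_L$, $w=4\beta\bar v$ and $u=h=\bar v/3$, and with the lemma's $\beta$ equal to 1. We have $w\le4$ and $cw\ge4cv_m/r\ge8$. Also $h/w=1/(12\beta)$ and $cu\ge2r/3\ge1/(12\beta)$. So the route's optimum is at most $2T$ in the surrogate, and at least $2^{-13}T/\beta$ in truth.

*The good route.* We want a true optimum of at most $2T'$ and a surrogate optimum of at least $2^{-11}\beta rT'$. If $\beta=1/r$, a chain of $T'$ unit-duration actions has both properties. Otherwise apply Lemma 6 with $F_L=U_L$, $S_L=\hat U_L$, $u=v_j$, $w=4u$ and $h=\beta ru$. Here $u\le1/4$, $cw\ge8$ and $Q_{U_L}(3u)=3uL<wL$. The conditions on $S_L$ follow from the choice of $\beta$ and from
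$$q_L(u)=q_L(ru)\ge\beta ru.$$
Since $h/w=\beta r/4$ and $c\beta u\ge2\beta r$, the route is as required.

Take $T'$ large, and take an admissible $T$ with $2^{-13}\beta rT'\le T<2^{-12}\beta rT'$. Offer the choice between the two routes. In the surrogate the bad route is strictly better, so the planner commits to it. Its true expected make-span is then at least $2^{-26}rT'$, whereas $J^*\le2T'+1\le3T'$. The loss is at least $2^{-28}r\ge2^{-30}c^{1/(m+1)}$. $\square$

Theorem 7 is an asymptotic statement. Its constant is very small and its domains are very large. Section 5 gives small examples for the mean rule.

A uniform duration never exceeds twice its mean, so Theorem 5 applies to it with $K=2$. The two theorems give our main conclusion.

**Corollary 8** *For uniform durations, the best worst-case loss of a planner that trusts an $m$-archetype rule is $\Theta(c^{1/(m+1)})$, with constants independent of both $m$ and $c$. For durations with monotonic continuation, $\Theta(\log c)$ archetypes per action are necessary and sufficient for a bounded loss as $c$ grows.*

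## 5. Planning with Expected Durations

We now consider the mean rule. Three things can go wrong with it: the surrogate may rank plans incorrectly, the executor may react badly to surprises, and the means may contain too little information. We quantify each in turn.

### 5.1 Solving the Expected-Duration Problem

**Example:** The *race* has $k$ stages, each with $k$ actions. An action of stage $j$ requires $\mathit{reach}_{j-1}$ and makes $\mathit{reach}_j$ true. Initially only $\mathit{reach}_0$ holds, and the goal is $\mathit{reach}_k$. No actions are mutex, so the concurrency is $k^2$. If every duration equals $M$, the optimal make-span is $kM$.

Now let the durations be uniform on $\{1,\dots,L\}$ with $L=2M-1$, so that the means are unchanged. Start all actions of a stage as soon as they are applicable. The first of them finishes in expected time at most $L/(k+1)+1$. Within $L$ units of the start of the last stage, everything has terminated. The expected make-span is therefore at most
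$$(k-1)\Big(\frac L{k+1}+1\Big)+L\;\le\;\frac{4kM}{k+1}+k-1. \tag{3}$$
$\square$

Let $H_c=1+\frac12+\dots+\frac1c$.

**Theorem 9** *Under the mean rule, any optimal surrogate policy executed by Algorithm 1 has loss at most $13\sqrt c\,\ln(4c)$. Conversely, let $c=k^2$ with $k\ge2$. On domains with deterministic effects and uniform or geometric durations, every planner that trusts the mean rule has worst-case loss at least $(k+1)H_c/4$.*

**Proof:** We have $\mu\le\lceil\mu\rceil\le2\mu$. So (2) holds with $\sigma=\Lambda$, $K=2$, $r=2\sqrt c$ and $\delta=1/\sqrt c$, and Lemma 4 gives the upper bound.

For the lower bound, offer a choice between the uniform race and a route of $c$ non-mutex actions, all of which must be completed. Give these actions geometric durations of mean $kM-1$. The surrogate strictly prefers the second route. Each of its durations is the ceiling of an exponential variable of mean at least $kM-2$. Their maximum therefore has expectation at least $(kM-2)H_c$. Compare with (3) and let $M\to\infty$. $\square$

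For $c=4$ the lower bound is already $25/16$. This exceeds the ratio $3/2$ of Mausam and Weld's example, and it uses no multi-modal durations.

### 5.2 Replanning

$\Delta\mathrm{DUR}_{\mathrm{exp}}$ does not preserve the order of its first solution. It replans whenever an action terminates early or is overdue. An overdue action receives a new predicted duration: its conditional mean given that it has outlasted the old prediction, rounded up.

We assume that each deterministic-duration problem is solved optimally. We also take the revision to occur at the moment the predicted termination fails to happen, as line 8 of Mausam and Weld's Algorithm 5 describes. (Read literally, the strict inequality in their line 12 would give the running action a remaining duration of zero.)

**Theorem 10** *For every $c$ there is a domain with concurrency $c$, $c+2$ actions and geometric or constant durations, on which $\Delta\mathrm{DUR}_{\mathrm{exp}}$ has loss at least $(4/3)^c/(\log_2c+5)$.*

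**Proof:** There are $c$ repeatable, pairwise non-mutex actions $o_1,\dots,o_c$ with geometric durations of mean 2. Action $o_i$ sets $\mathit{ran}_i$. With probability $\epsilon=(3/4)^c/c$ it also sets $\mathit{lucky}$. Two final actions achieve the goal, and both require every $\mathit{ran}_i$. One takes 2 units. The other takes 1 unit and also requires $\mathit{lucky}$. Every action requires the goal to be false, so the final actions are mutex with all others.

Running each $o_i$ once and then finishing gives
$$J^*\le2+\sum_{t\ge0}\min(1,c2^{-t})\le\log_2c+5.$$

The planner starts every $o_i$ at time 0. We show that while $\mathit{lucky}$ is false and some $o_i$ is running, it restarts all idle $o_i$ at even times and starts nothing at odd times.

At an even time, every running action has just become overdue and has predicted remaining time 2. Suppose that the planner arranges for $j$ actions to be running now, and starts none in the next unit. Its best predicted remaining make-span is then $3+(1-\epsilon)^j$, which is uniquely minimized by $j=c$. Starting an action one unit later predicts at least 4.

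At an odd time, every running action has predicted remaining time 1. Starting nothing predicts less than 3, whereas starting an action predicts at least 3.

Execution thus proceeds in rounds of two units, each beginning with $c$ running actions. A round is the last only if all $c$ actions terminate in it or $\mathit{lucky}$ becomes true. This has probability at most $(3/4)^c+c\epsilon=2(3/4)^c$. The make-span is at least twice the number of rounds, so its expectation is at least $(4/3)^c$. $\square$

In this domain each restart appears free, because an overdue action seems to hide its duration. The restarted action may then become overdue itself and justify further restarts. Theorem 9 shows that keeping the original order avoids the exponential loss.

### 5.3 The Best Use of the Means

A *mean-only* planner is given the domain and the mean of each duration, and it observes its own execution. It need not trust any surrogate, and its computation is unrestricted.

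**Theorem 11** *For durations with monotonic continuation, the infimum over mean-only planners of the worst-case loss lies between $\sqrt c/8$ and $2\sqrt c-1$.*

**Proof:** For the lower bound let $k=\lfloor\sqrt c\rfloor$, and offer a choice between two races. One has uniform durations and the other has constant durations with the same mean $M$. The planner cannot distinguish them before it commits. So for one of the two ways of labeling the routes, it takes the constant race with probability at least $1/2$. By (3), its worst-case loss is at least $(k+1)/8\ge\sqrt c/8$ in the limit $M\to\infty$.

For the upper bound, call Shadow$(\pi,1)$ a *blind* executor, for any virtual distributions $V$ and any policy $\pi$ with $J_V(\pi)<\infty$. Its virtual run is independent of the real durations. Given that run, its stopping time is a maximum of sums of real durations, and hence convex in each of them. By Lemma 1, its expected stopping time does not decrease when every real duration is replaced by a geometric one with the same mean.

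The planner selects a blind executor that minimizes the expected stopping time under these geometric durations, to within a factor $1+\epsilon$. This requires only the means. It remains to show that a good candidate exists.

Take $V$ to be the true distributions and $\pi$ to be nearly optimal for them. If $R$ is geometric with mean $\mu=EV$, two applications of Lemma 1 give
$$E\ell=E(R-\lambda V)^+\le\mu\,Ee^{-\lambda V/\mu}\le\frac{\mu}{1+\lambda}.$$
With $\lambda=\sqrt c-1$, Theorem 2 bounds the expected stopping time by $(2\sqrt c-1)J_V(\pi)$. $\square$

## 6. Related Work

The closest work is that of Mausam and Weld (2008), who introduced the model and the two planners that motivate Definition 2. They asked how bad expected-duration policies can be, and gave the $3/2$ example but no upper bound. Their maximum-concurrency heuristic rests on the observation that total work is at most $c$ times the make-span, which we also use in Theorem 2. We know of no earlier bound relating the number of durations kept to the quality of the resulting concurrent policy.

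### 6.1 Approximating Duration Distributions

For a fixed precedence network, substituting means underestimates the expected make-span (Fulkerson, 1962; Möhring, 2001). The race shows that, when the agent has alternatives, it can also overestimate it by a factor of order $\sqrt c$.

Miller and Rice (1983) construct distributions on few points by matching moments. Cohen, Shimony, and Weiss (2015) reduce supports under the Kolmogorov distance, in order to estimate the probability that a given hierarchical plan meets a deadline. Cohen, Grinshpoun, and Weiss (2018) optimize this reduction. These methods approximate a distribution or evaluate a fixed plan, whereas we bound the loss from *optimizing* against the approximation. Theorem 7 applies to any such method whose values are integers within the original range.

### 6.2 Stochastic Scheduling and Policy Transfer

Several ingredients of our upper bounds are classical. Geometric rounding is standard in approximation algorithms. Executing a solution as a partial order is standard in stochastic project scheduling (Igelmund & Radermacher, 1983). Inequality (1) is an adaptive analogue of the bound of Meilijson and Nádas (1979), which charges a longest path for each activity's excess over a threshold. Transferring policies through couplings that respect the flow of information is the idea behind the nested distance of Pflug and Pichler (2012). Creemers, De Reyck, and Leus (2015) study projects in which alternative technologies may be pursued in parallel.

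For independent jobs on identical machines, list scheduling is within a factor 2 of optimal with no knowledge of the durations (Graham, 1966). Sagnol and Schmidt genannt Waldschmidt (2021) give tight bounds for policies with restricted adaptivity in that setting. Our larger losses arise because a planner must choose which actions to execute at all.

### 6.3 Replanning

Little and Thiébaux (2007) show how replanning with determinized *effects* can fail, notably at dead-ends. The domain of Theorem 10 has no dead-ends and its effects are modeled exactly. Only the durations are determinized.

## 7. Future Work

**The logarithmic factor.** Without a constant bound on the ratio of a duration to its mean, Theorems 5 and 7 differ by a factor of order $(\log c)^{2/(m+1)}$. Theorem 9 shows that the factor is needed for the mean rule. We have not determined it for general rules.

**Few time scales.** Belts use many widely separated scales. The exponent may be smaller for $m\ge2$ when all mean durations are comparable.

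**Computation.** Our theorems concern solution quality. A surrogate has few termination times per action, but its state space may still be large. The planner of Theorem 11 is not claimed to be efficient. It would also be useful to find a replanning scheme that retains the guarantee of Theorem 9.

## 8. Conclusions

We have studied how many durations a concurrent planner needs to keep, for TGP-style actions with independent durations and monotonic continuation. Our contributions are the following.

1. We give an executor that transfers a policy between duration models, with a loss independent of the length of the plan.
2. We show that with $m$ archetypes per action the exponent of the concurrency in the worst-case loss is exactly $1/(m+1)$. The bounds match up to absolute constants for uniform durations, and the upper bound extends to mixtures with $m$ archetypes per mode.
3. We show that trusting expected durations costs $\Theta(\sqrt c\log c)$ with the best execution, and can cost exponentially more with replanning. The best possible use of the means costs $\Theta(\sqrt c)$.

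## Appendix

### Proof of Lemma 6

**The domain.** Put $n=\lfloor cw/8\rfloor$ and $b=\lceil1/w\rceil$. Then $n\ge cw/16$ and $b\le4/w$, so $nb+1\le c/2+1\le c$.

Let $N$ be a large integer depending only on $c,w,u,h,\beta$. Choose $L_1<\dots<L_n$ in $\mathcal L$ so that the numbers $W_i=wL_i$ are integers greater than 1, and $N_i=W_{i+1}/W_i\ge N$ for $i<n$. Let $W_{n+1}=T$ be any multiple of $W_n$ with $N_n=T/W_n\ge N$.

The agent must take $T$ steps in sequence. For $1\le i\le n+1$, divide the steps into consecutive *windows of level $i$*, each of $W_i$ steps. A window of level $i+1$ consists of $N_i$ *children* of level $i$. A window *opens* when the preceding step terminates, or at time 0 if there is none. It *closes* when its own last step terminates.

Each window $I$ of level $i\le n$ has a probe of scale $L_i$. The probe requires $\mathit{open}_I\wedge\neg\mathit{done}_I$ and sets $\mathit{done}_I$. Color the windows of each level cyclically with $b$ colors. Each probe also writes its own name into a variable shared by its level and color. Thus two probes are mutex exactly when they have the same level and color.

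The last step of a window either *claims* it or *misses* it. A control variable records the number of steps taken. For each $i\le n$, it also records how many children of the current level-$(i+1)$ window have been missed.

Consider a value of the control variable with fewer than $T$ steps taken, and a choice of claim or miss for each window of level at most $n$ that the next step closes. There is a unit-duration step action for this pair, provided that no miss count would exceed its allowance $(1-2u)N_i$. The action requires that value of the control variable, and $\mathit{done}_I$ for each claimed window $I$. It updates the control variable, resetting a count when the corresponding parent closes. It also sets $\mathit{open}_I$ for the windows that open next. Initially only the first window of each level is open, and no probe is done. The goal is to have taken $T$ steps.

Steps are pairwise mutex, and a step is mutex with a probe only if it claims that probe's window. So the concurrency is at most $nb+1\le c$. In every run that reaches the goal, at least $2uN_i$ children of each level-$(i+1)$ window are claimed.

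**Part 1: durations $F_L$.** Start each probe when its window opens. This is legal, because the previous probe of the same level and color started at least $bW_i\ge L_i$ units earlier. Whenever no step is running, take the step that claims exactly those closing windows whose probes are done. If that step does not exist, wait.

Call a level-$i$ probe *quick* if its duration is less than $W_i$. Probes are quick independently, each with probability at least $3u$, and the window of a quick probe is always claimed. So the policy waits for a level-$i$ probe only inside a parent with fewer than $2uN_i$ quick children. By Chebyshev's inequality, a given parent is of this kind with probability at most $1/(4u^2N)$.

Each wait for a level-$i$ probe lasts at most $L_i=W_i/w$, and there are $T/W_i$ such probes. The total expected waiting time is therefore at most $nT/(4u^2wN)$. After the last step, all probes finish within $L_n\le T/(wN)$ units. For large $N$ both quantities are at most $T/2$, and the expected make-span is at most $2T$.

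**Part 2: durations $S_L$.** Put
$$\alpha=\frac h{2w},\qquad\gamma=\frac{\beta u}{8w},\qquad\epsilon=\min\Big(\frac12,\frac\gamma{4\alpha}\Big),\qquad x_i=\min\Big(\alpha,\frac{i\gamma}2\Big).$$
Fix a policy that reaches the goal almost surely.

*(a) The cost of waiting for one probe.* Let $S=S_L$ and $W=wL$. For every $t\in\{0,1,\dots,\infty\}$ we have
$$E(\min(S,t)-\alpha W)^+\ge\frac{\gamma W}u\big(P(S\le t)-u\big). \tag{4}$$
Indeed, let $y=P(S\le t)$. If $y\le u$ there is nothing to prove. Otherwise put $v=\min(y,1/2)$, so that $v\ge u$ and $v\ge y/2$. Then $t\ge Q_S(v)\ge hL=2\alpha W$, and $P(S\ge Q_S(v))\ge1/2$. The left side of (4) is thus at least $Q_S(v)/4\ge\beta yL/8=\gamma Wy/u$.

Now consider a window whose probe has duration $S$, and condition on the history up to its opening. Let $Y$ be the time for which the probe runs before the window closes. Let $\chi$ be the indicator that the window is claimed.

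Fix all randomness other than $S$, and examine the run in which $S$ takes its largest possible value. Set $t=0$ if the probe is not started before the window closes in that run. Set $t$ to the probe's age at the closing if it is still running then. Otherwise set $t=\infty$. For any other value of $S$, the run agrees with this one until the probe terminates. Hence $Y=\min(S,t)$ and $\chi\le\mathbf 1[S\le t]$. Since $t$ is independent of $S$, inequality (4) gives
$$E\Big[(Y-\alpha W)^+-\frac{\gamma W}u(\chi-u)\Big]\ge0. \tag{5}$$

*(b) The costs of different levels add.* We prove the following claim by induction on $i=0,\dots,n$.

> For every window of level $i+1$, conditional on the history up to its opening, the time from its opening to its closing is at least $x_iW_{i+1}$ with probability at least $1-\epsilon$.

The case $i=0$ is trivial. For $i\ge1$, write $x=x_{i-1}$ and $W=W_i$. Let the $k$th child stay open for time $\tau_k$, and define $Y_k$ and $\chi_k$ as in (a). Put
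$$Z_k=\min(\tau_k,xW)+(Y_k-\alpha W)^+-\frac{\gamma W}u(\chi_k-u).$$
Since $Y_k\le\tau_k$ and $x\le\alpha$, the first two terms sum to at most $\tau_k$. The quota gives $\sum_k\chi_k\ge2uN_i$. Therefore
$$\sum_k\tau_k\ge\sum_kZ_k+\gamma WN_i. \tag{6}$$

By the induction hypothesis and (5), the expectation of $Z_k$, conditional on the history up to the opening of child $k$, is at least
$$(1-\epsilon)xW\ge(x-\gamma/4)W.$$
The variable $Z_k$ is determined when that child closes, and $|Z_k|\le CW$ with $C=\alpha+1/w+\gamma/u$. Subtracting the conditional means gives martingale differences, each of variance at most $C^2W^2$. By Chebyshev's inequality,
$$P\Big(\sum_kZ_k<(x-\gamma/2)WN_i\Big)\le\frac{16C^2}{\gamma^2N},$$
which is at most $\epsilon$ for large $N$. Outside this event, (6) shows that the parent stays open for at least $(x+\gamma/2)WN_i\ge x_iW_{i+1}$ units. This proves the claim.

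Finally, apply the claim to the single window of level $n+1$. Since $\epsilon\le1/2$ and $n\gamma\ge c\beta u/128$, the expected make-span is at least
$$\tfrac12x_nT\;\ge\;\tfrac14\min(\alpha,n\gamma)\,T\;\ge\;2^{-9}\min(h/w,\;c\beta u)\,T.\qquad\square$$
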